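\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\exc}{\operatorname{exc}}

\title{Nearly Linear Time Posterior Sampling of Ranking Scores from Comparison Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking scores inferred from paired comparisons, choices or rankings are often needed together with a measure of their uncertainty. For the Bradley-Terry, Luce and Plackett-Luce models with Gamma priors, the cost of computing the posterior mode has been studied in detail. Much less is known about the cost of sampling from the posterior. General guarantees for samplers depend on a condition number, which for these models can be exponential in the dynamic range of the log-scores.

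In this paper, we show that for every data set of size $N$ the posterior can be sampled to total variation error $\epsilon$ in expected time $N(\omega\log(N/\epsilon))^{O(1)}$, where $\omega$ is the dynamic range of the log-scores under the posterior. The bound does not depend on the connectivity or the degrees of the comparison graph. The algorithm needs neither a warm start nor the value of $\omega$. For data generated by the Bayesian model, under any fixed or adaptive design, the running time is nearly linear with high probability. The result holds more generally for Gibbs measures of matrix scaling objectives.

The analysis rests on a reverse Cram\'er-Rao inequality, which shows that the posterior mean of the Hessian is the right preconditioner. The algorithm learns this matrix while it runs, and uses Poisson auxiliary variables to reduce each update to Gaussian sampling with a Laplacian precision matrix.
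\end{abstract}

\section{Introduction}

Leaderboards for players, products and machine learning systems are commonly obtained by fitting a Bradley-Terry type model to comparison outcomes. When many items have few comparisons, a point estimate answers only some of the relevant questions. One also wants a credible interval for a rank, the probability that one item is better than another, or a posterior draw with which to select the next comparison. All of these can be obtained from posterior samples.

In this paper, our goals are (a) to determine whether sampling from the posterior is substantially more expensive than finding its mode, and (b) to remove the two sources of slow convergence that appear in analyses of iterative methods for these models, namely poor connectivity of the comparison graph and a wide range of scores.

\paragraph{Related work} Hunter (2004) developed MM algorithms for generalized Bradley-Terry models. Caron and Doucet (2012) interpreted them as EM algorithms and, for Gamma priors, derived a Gibbs sampler from the same latent variables. They evaluated its mixing empirically. Vojnovic, Yun and Zhou (2019) proved that the MM algorithm, with a suitable rescaling step, finds the posterior mode in $O((d(\mathbf M)/a(\mathbf M))\log(1/\epsilon))$ iterations. Here $d(\mathbf M)$ is the largest degree and $a(\mathbf M)$ the algebraic connectivity of the comparison graph, and the hidden constant is exponential in the dynamic range. Their work is our starting point. See Han, Lu and Xu (2026) for related iterations and Fang et al.\ (2026) for a survey.

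For point estimation, both dependencies can be improved. Maximum likelihood estimation is a matrix scaling problem (Qu et al.\ 2023), and Cohen et al.\ (2017) solve matrix scaling in time nearly linear in the input size and linear in the dynamic range; see also Allen-Zhu et al.\ (2017). We prove a counterpart of this result for sampling.

We know of no earlier result of this kind for the posterior. Nearly linear time samplers exist for Gaussian distributions with Laplacian precision matrices (Cheng et al.\ 2015). For a strongly log-concave density in dimension $d$ with condition number $\kappa$, Altschuler and Chewi (2024) use $\widetilde O(\kappa\sqrt d)$ gradient queries. OpenAI (2026a) reduces this to $d^{o(1)}$ for $\kappa\le2$ and constant accuracy, with unrestricted computation between queries. Our posterior is not strongly log-concave. On a box of radius $\omega$ its curvature can vary by a factor $e^{\Theta(\omega)}$, which no fixed preconditioner removes. This factor is already polynomial in the number of items $n$ under the exponential prior, for which $\omega$ is of order $\log n$. For data augmentation in the related probit model, the bounds of Ascolani and Zanella (2025) involve the norm of the design matrix, which for paired comparisons gives a factor $d(\mathbf M)$.

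Our method uses several known ideas. Its first auxiliary variable is that of the proximal sampler (Lee, Shen and Tian 2021; Chen et al.\ 2022). Poisson variables were used to cancel terms of an energy by Zhang and De Sa (2019), and to obtain Gaussian conditionals by Donner and Opper (2018). Preconditioning a particle by the other particles of an ensemble appears in Leimkuhler, Matthews and Weare (2018). The analysis uses stochastic localization (Eldan 2013) in the entropic form of Chen and Eldan (2022), and the passage from Poincar\'e inequalities to matrix concentration (Aoun, Banna and Youssef 2020; Huang and Tropp 2021).

\paragraph{Summary of our contributions} We give a posterior sampler with expected running time
\[
T=N\,\bigl(\omega\log(N/\epsilon)\bigr)^{O(1)}
\]
on every data set. The graph may be disconnected, the maximum likelihood estimate need not exist, and the outcomes need not follow the model. We show that $\omega=O(\log N)$ with high probability when the data come from the Bayesian model, and that $\omega=O(d(\mathbf M)\log N)$ for all outcomes.

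The proof has three parts. First, we show that the posterior mean $J$ of the Hessian controls both the covariance and the relative entropy, with a loss that is polynomial rather than exponential in the dynamic range. Second, we construct auxiliary variables given which the scores are Gaussian up to a negligible error, so that there is no dimension-dependent discretization error. Third, we show that the cost of not knowing $J$, and of being far from the posterior, is proportional to the current relative entropy. This gives linear convergence from a cold start.

The result concerns computational complexity. The exponent in the bound is large, and we make no claim about practical performance.

\paragraph{Organization of the paper} Section~\ref{sec:form} defines the problem and lists the results that we use. Section~\ref{sec:main} states the complexity bounds and the geometric facts behind them. Section~\ref{sec:alg} presents the sampler and its convergence rate. Section~\ref{sec:disc} discusses limitations. All proofs are in Section~\ref{sec:proofs}.

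\section{Problem formulation}\label{sec:form}

There are $n$ items with scores $\theta_1,\dots,\theta_n>0$, and $m$ observations. In observation $o$, item $i_o$ is chosen from a set $S_o$, which has probability $\theta_{i_o}/\sum_{j\in S_o}\theta_j$. Sets of size two give the Bradley-Terry model and general sets give the Luce model. A Plackett-Luce ranking of $s$ items is a sequence of $s-1$ such choices.

\paragraph{Posterior sampling problem} The scores have independent Gamma$(\alpha,\beta)$ priors with $\alpha\ge1$ and $\beta>0$. The rate $\beta$ only sets the scale, so we use $w_i=\log(\beta\theta_i)$. The posterior density of $w$ is proportional to $e^{\rho(w)}$, where
\begin{equation}\label{eq:rho}
\rho(w)=\sum_{i=1}^n(\alpha w_i-e^{w_i})+\sum_{o=1}^m\Bigl(w_{i_o}-\log\sum_{j\in S_o}e^{w_j}\Bigr).
\end{equation}
The size of the data is $N=n\alpha+\sum_o|S_o|$.

Let $B_r=\{x:\|x\|_\infty\le r\}$. The \emph{dynamic range} of a distribution is the smallest $\omega\ge1$ for which $B_\omega$ has probability at least $2/3$. Running time counts real arithmetic operations, evaluations of $\exp$ and $\log$, and draws of uniform and standard normal variables.

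\paragraph{Exponential networks} We call $\pi_0\propto e^{-f_0}$ on $\reals^d$ an \emph{exponential network} if $e^{-f_0}$ is integrable and
\begin{equation}\label{eq:f0}
f_0(x)=\sum_{e\in E_0}c_e(x)-u^\top x,\qquad c_e(x)=t_e\exp(b_e^\top x),
\end{equation}
where $t_e>0$ and each $b_e^\top x$ has the form $x_i-x_j$ or $\pm x_i$. We refer to the indices $e$ as edges. The network has size $N\ge2$ if $d+|E_0|+\sum_et_e+\|u\|_1\le N$. The standard objectives of matrix scaling and matrix balancing have the form \eqref{eq:f0}.

The latent variables of Caron and Doucet (2012) put the posterior in this class. Since $1/s=\int_\reals\exp(-z-se^{-z})\,dz$, the posterior is the marginal law of $w$ in the network on $x=(w_1,\dots,w_n,x_{n+1},\dots,x_{n+m})$ with
\begin{equation}\label{eq:aug}
f_0(x)=\sum_i(e^{w_i}-\alpha w_i)+\sum_o\Bigl(\sum_{j\in S_o}e^{w_j-x_{n+o}}+x_{n+o}-w_{i_o}\Bigr).
\end{equation}
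This network has size $O(N)$.

For nonnegative edge weights $a$, let $L(a)=\sum_ea_eb_eb_e^\top$. This is a graph Laplacian plus a nonnegative diagonal matrix. We write $\|v\|_M^2=v^\top Mv$, $\bar x(\nu)$ for the mean of $\nu$, and $C$ for universal constants.

\paragraph{Background} We use the following results.
\begin{description}
\item[(B1)] (Brascamp and Lieb 1976.) If $\nu\propto e^{-F}$ on a convex body and $\nabla^2F\succ0$, then $\Var_\nu\phi\le\E_\nu[\nabla\phi^\top(\nabla^2F)^{-1}\nabla\phi]$.
\item[(B2)] (Klartag 2023, Theorem 1.2 and (1.4).) If $\nu$ is log-concave on $\reals^d$ with covariance $\Sigma$, then $\Var_\nu\phi\le C\log(d+1)\,\E_\nu\|\nabla\phi\|_\Sigma^2$.
\item[(B3)] (Borell 1974.) A log-concave $\nu$ satisfies $\nu((1-s)K+sS)\ge\nu(K)^{1-s}\nu(S)^s$ for $0<s<1$. If it has dynamic range $\omega$, then $\nu(B_r)\ge1-2^{-r/(2\omega)}$ for $r\ge\omega$.
\item[(B4)] (Kyng and Sachdeva 2016, Theorem 3.1, with iterative refinement.) Let $L(a)\succ0$ have $O(N)$ edges. In time $N\log^{O(1)}(N/\delta)$ one can construct a symmetric linear operator $Z$, applicable in the same time, such that $(1-\delta)L(a)^{-1}\preceq Z\preceq(1+\delta)L(a)^{-1}$ with probability at least $1-\delta$.
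\item[(B5)] (Cohen et al.\ 2017, Theorem 3.2.) Let $\Phi$ be convex, with gradient and Hessian computable in time $O(N)$. Suppose that the Hessian is diagonally dominant with nonpositive off-diagonal entries, and that $\nabla^2\Phi(z)\preceq e^2\nabla^2\Phi(z')$ whenever $\|z-z'\|_\infty\le1$. If $\{\Phi\le\Phi(0)\}$ has $\ell_\infty$ diameter at most $r$, with $r\ge1$, then a randomized algorithm minimizes $\Phi$ to additive error $\delta$ in time $\widetilde O(Nr\log((\Phi(0)-\min\Phi)/\delta))$.
\end{description}
We also use an elementary fact. If $\nu\propto\psi\gamma$ for a probability measure $\gamma$ and a function $0\le\psi\le1$, then both $\nu$ and $\gamma$ dominate $\psi\gamma$, so
\begin{equation}\label{eq:tv}
\|\nu-\gamma\|_{\mathrm{TV}}\le1-\E_\gamma\psi.
\end{equation}

\section{Sampling complexity}\label{sec:main}

We first state a general theorem and then apply it to comparison data.

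\subsection{General theorem}

\begin{thm}\label{thm:main}
There is an algorithm that, given an exponential network $\pi_0$ of size $N$ and $\epsilon\in(0,1/2)$, returns a random vector whose law is within $\epsilon$ of $\pi_0$ in total variation. Its expected running time is at most $CN(\omega\log(N/\epsilon))^{C}$, where $\omega$ is the dynamic range of $\pi_0$. The algorithm is not given $\omega$.
\end{thm}

\subsection{Generalized Bradley-Terry models}

\begin{cor}\label{cor:bt}
For every data set of size $N$, the posterior \eqref{eq:rho} can be sampled to total variation error $\epsilon$ in expected time $N(\omega\log(N/\epsilon))^{O(1)}$, where $\omega$ is the dynamic range of the posterior of $w$.
\end{cor}

The next lemma bounds $\omega$ in two settings.

\begin{lm}\label{lm:range}
(a) Suppose that the scores are drawn from the prior and the outcomes from the model, with each comparison set chosen on the basis of earlier outcomes and independent randomness. Then $\omega\le\log(6n\alpha/\delta)$ with probability at least $1-\delta$.

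(b) If each item belongs to at most $d_{\max}$ of the sets $S_o$, then $\omega\le2(1+d_{\max}/\alpha)\log(24n\alpha)$ for all outcomes.
\end{lm}

Thus sampling takes nearly linear time for model-generated data on every design, and for arbitrary outcomes whenever $d_{\max}/\alpha$ is polylogarithmic. For paired comparisons, $d_{\max}=d(\mathbf M)$. By Hoeffding's inequality, $O(\delta^{-2}\log n)$ independent samples then estimate the posterior distribution functions of the ranks of all items to within $\delta$.

\subsection{The geometry of an exponential network}\label{sec:geo}

Fix an integer $R\ge C_0\log N$, where $C_0$ is a sufficiently large universal constant. We freely use inequalities that hold for large $R$. The symbol $\eta$ denotes a quantity bounded by $(NR)^Ce^{-R}$, with $C$ independent of $C_0$. We call such a quantity \emph{negligible}; its value may change from line to line.

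We first confine the network. Add $2d$ edges with $c_e(x)=e^{\pm x_i-2R}$, and call the resulting potential $f$. Let $\pi\propto e^{-f}$ on the box $B=B_{4R}$. From now on, sums over edges include the new ones. In particular, every nonnegative diagonal matrix $W$ equals $L(a)$ for some $a$ with $\|a\|_1=\tr W$. Define
\[
H(x)=\nabla^2f(x)=L(c(x)),\qquad p(\nu)=\E_\nu c(x),\qquad J(\nu)=L(p(\nu)),
\]
and write $p=p(\pi)$ and $J=J(\pi)$. For $x,x'\in B$ we have
\begin{equation}\label{eq:crude}
|b_e^\top x|\le8R,\qquad|b_e^\top(x-x')|\le16R,\qquad\|c(x)\|_1\le2Ne^{8R}.
\end{equation}

\begin{lm}\label{lm:conf}
(a) $\E_\pi e^{\|c(x)\|_1/2}\le e^{CNR}$, and hence $\|p\|_1\le CNR$. The uniform law on $B_1$ has density at most $e^{CNR}$ with respect to $\pi$.

(b) $(J^{-1})_{ii}\le11R^2$ and $b_e^\top J^{-1}b_e\le44R^2$ for all $i$ and $e$.

(c) If $\pi_0$ has dynamic range $\omega\le R$, then $\|\pi-\pi_0\|_{\mathrm{TV}}\le2^{-R/(2\omega)}+\eta$.
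\end{lm}

Let $\mathcal F$ be the family of laws $\nu(dx)\propto\exp(\vartheta^\top x-\frac12\|x\|_G^2)\pi(dx)$ with $\vartheta\in\reals^d$ and $G\succeq0$. The next lemma specializes standard consequences of convexity (Bobkov and Ledoux 2000; Otto and Villani 2000; Cordero-Erausquin 2002). Square roots of vectors are taken entrywise.

\begin{lm}\label{lm:convex}
Let $\nu\in\mathcal F$ have quadratic part $G$.

(a) For smooth $\phi$, $\Var_\nu\phi(c(x))\le\E_\nu\sum_ec_e(\partial_e\phi)^2$.

(b) If $\mu=h\nu$ is a probability measure with $h$ bounded, then there is a coupling $x\sim\mu$, $x'\sim\nu$ with
\[
\E\bigl\|\sqrt{c(x)}-\sqrt{c(x')}\bigr\|_2^2+\tfrac12\E\|x-x'\|_G^2\le\KL(\mu\|\nu).
\]
If $h$ is positive and $C^1$ on $B$, this coupling also satisfies $\KL(\mu\|\nu)\le\E[\nabla\log h(x)^\top(x-x')]$.

Both parts also hold for products of copies of $\nu$, with sums over the edges of all copies.
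\end{lm}

A single Hessian need not approximate its mean. For example, under the exponential prior with no data, the Hessian is $\mathrm{diag}(e^{w_i})$. Its mean is the identity, while its smallest entry is typically of order $1/n$. Concentration does hold relative to a matrix in which every edge has small effective resistance.

\begin{lm}\label{lm:conc}
Let $x^1,\dots,x^k$ be independent with law $\nu\in\mathcal F$. Let $M\succeq kJ(\nu)$ satisfy $b_e^\top M^{-1}b_e\le64R^{-3}$ for all $e$. With probability at least $1-e^{-20R}$,
\[
-\tfrac12M\preceq\sum_{l=1}^kH(x^l)-kJ(\nu)\preceq\tfrac12M.
\]
\end{lm}

For a smooth density on $\reals^d$, the Cram\'er-Rao inequality bounds the covariance from below by the inverse of the mean Hessian. We obtain a bound in the opposite direction.

\begin{thm}[reverse Cram\'er-Rao inequality]\label{thm:rcr}
For every $\nu\in\mathcal F$ and every probability measure $\mu$ on $B$,
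\begin{align}
\Cov(\nu)&\preceq5R^6J(\nu)^{-1},\label{eq:rcr}\\
\|\bar x(\mu)-\bar x(\nu)\|_{J(\nu)}^2&\le21R^6\,\KL(\mu\|\nu).\label{eq:mean}
\end{align}
\end{thm}

Inequality \eqref{eq:mean} says that linear functions are subgaussian in the metric $J(\nu)$. OpenAI (2026b) shows that, for log-concave measures, this property implies a log-Sobolev inequality. We need the following form, which has a bounded displacement, and we prove it directly.

\begin{thm}[descent direction]\label{thm:dir}
Let $\mu=h\pi$ be a probability measure with $h$ positive and $C^1$ on $B$, and let $D=\KL(\mu\|\pi)$. There is a random pair $(x,\Delta)$ with $x\sim\mu$ such that
\[
\|\Delta\|_\infty\le8R,\qquad\E[\nabla\log h(x)^\top\Delta]\ge D/2,\qquad\E\|\Delta\|_J^2\le5R^9D+\eta.
\]
\end{thm}

\section{Accelerated posterior sampling}\label{sec:alg}

\subsection{The algorithm}

The sampler keeps $k+1$ particles $x^0,\dots,x^k$, where $k=R^5$. They start independent and uniform on $B_1$. An update takes three noisy measurements of one particle and then redraws it given these measurements.

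\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (one update). Choose $j\in\{0,\dots,k\}$ uniformly and let $x=x^j$.
\smallskip\hrule
\begin{enumerate}
\item \emph{Preconditioner.} Set $A_0=\sum_{l\ne j}H(x^l)$ and $W=e^{-R}I$, and mark all coordinates active. Repeat the following until none is active: estimate each $((A_0+W)^{-1})_{ii}$ within a factor of $2$, deactivate the coordinates whose estimate is at most $R^{-2}/2$, and double $W_{ii}$ for those still active. Set $A=A_0+W$.

\item \emph{Gaussian measurement.} Draw $y\sim\mathcal N(x,A^{-1})$. Test that $\|y\|_\infty\le4R-1$.

\item \emph{Poisson measurement.} Set $\bar c=\exp(3)\,c(y)$. For each edge $e$, draw a Poisson$(\bar c_e)$ number of independent points $\zeta\sim\mathcal N(b_e^\top x,R^{-2})$. Keep each with probability $(1-t_e\exp(\zeta-\frac1{2R^2})/\bar c_e)_+$, and let $P_e$ be the set of kept points. Set
\[
G_1=A+R^2\sum_e|P_e|\,b_eb_e^\top,\qquad g=u+R^2\sum_e\sum_{\zeta\in P_e}(\zeta-b_e^\top y)\,b_e,
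\]
and $Q(z)=\frac12\|z\|_{G_1}^2-g^\top z$. Test that $\tr G_1+\|g\|_1\le NR^9$.

\item \emph{Damping measurement.} Let $\varphi(s)=2e^{-R^2/8}\cosh(R^2s)$ and $\Phi(z)=Q(z)+\sum_i\varphi(z_i)$. Find $\tilde z\in B_{1/4}$ with $\|\nabla\Phi(\tilde z)\|_1\le e^{-R}$. Set $\lambda=g-G_1\tilde z$ and $\Lambda=8\,\mathrm{diag}(|\lambda_i|)$. Draw $r\sim\mathcal N(\Lambda(x-y),\Lambda)$.

\item \emph{Redraw.} With $G_2=G_1+\Lambda$, replace $x^j$ by a draw from $\gamma=\mathcal N(y+G_2^{-1}(g+r),G_2^{-1})$.
\end{enumerate}
\hrule\medskip

If a test or a numerical subroutine fails, the algorithm stops and returns $0$.

Step 1 uses the other particles to estimate $J$, and ensures that $(A^{-1})_{ii}\le R^{-2}$. Hence, for a centered Gaussian vector $\xi$ with covariance at most $A^{-1}$,
\begin{equation}\label{eq:tail}
\Pr[\xi\notin B_{1/16}]\le2de^{-R^2/512}.
\end{equation}
In particular, this bounds the probability that the event $\Omega=\{x-y\in B_{1/16}\}$ fails. The likelihood of Step 3 cancels the exponential terms of $f$ near $y$. Step 4 keeps the redraw near $y$ even when the gradient is large, as it may be in a cold start.

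\subsection{Convergence rate}

We analyze an \emph{exact chain} on $B^{k+1}$, which differs from Algorithm 1 in three ways. Gaussian draws are exact and the subroutines are conditioned on success. If a test fails, the remaining measurements are skipped, and $\bar c$ and $\Lambda$ are set to zero if not yet defined. Finally, Step 5 draws from $\pi(\cdot\mid Y)$. Here $Y_1=(y,(P_e)_e,\tilde z)$ and $Y=(Y_1,r)$ are the recorded measurements, and conditional laws are computed for $x\sim\pi$ with $A$ fixed. The exact chain is a data augmentation sampler, so it leaves $\Pi=\pi^{\otimes(k+1)}$ invariant.

\begin{lm}\label{lm:cond}
Suppose that both tests pass. There is a function $0\le\psi\le1$, with $\psi\ge1-\eta$ on $y+B_1$, such that
\[
\pi(dx\mid Y_1)\propto\psi(x)e^{-Q(x-y)}dx\quad\text{and}\quad\pi(dx\mid Y)\propto\psi(x)\gamma(dx).
\]
\end{lm}

The chain moves quickly if the measurements reveal little about $x$. We quantify what they reveal by the matrix $\mathcal I$ and its excess over a multiple of $J$:
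\[
\mathcal I=A+2R^2L(\bar c)+\Lambda,\qquad\exc(\mathcal I)=\min\{\|a\|_1:a\ge0,\ \mathcal I\preceq R^8J+L(a)\}.
\]
Let $D_t$ be the relative entropy of the law of the exact chain after $t$ updates with respect to $\Pi$.

\begin{lm}\label{lm:exc}
In update $t+1$, for each choice of $j$, $\E\exc(\mathcal I)\le R^3D_t+\eta$.
\end{lm}

Combining this lemma with Theorem~\ref{thm:dir} gives linear convergence at a rate that does not depend on the graph.

\begin{thm}[entropy contraction]\label{thm:contr}
For all $t\ge0$, $D_{t+1}\le(1-R^{-29})D_t+\eta$.
\end{thm}

\begin{thm}[running time]\label{thm:impl}
Algorithm 1 can be implemented in time $NR^{O(1)}$ per update so that, after $R^{30}$ updates, the law of $x^0$ is within $e^{-R/4}$ of $\pi$ in total variation.
\end{thm}

Theorem~\ref{thm:main} follows by taking $R$ of order $\omega\log(N/\epsilon)$, which we find by doubling.

\section{Further discussion}\label{sec:disc}

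We have shown that, up to factors polynomial in the dynamic range and in $\log(N/\epsilon)$, a posterior sample costs no more than reading the data. The ratio $d(\mathbf M)/a(\mathbf M)$ and the factor $e^{O(\omega)}$ that appear in bounds for the MM algorithm are therefore not inherent in Bayesian inference for these models.

The result has limitations. We have not optimized the exponents or studied finite precision arithmetic. The parameter $\omega$ refers to the posterior and not to its mode, and the bound is not nearly linear when $\omega$ is polynomial in $n$. The size $N$ counts repeated comparisons separately, and a ranking of $s$ items contributes order $s^2$ to it. Hyperparameters are held fixed. We do not know whether the dependence on $\omega$ can be made logarithmic.

\section{Proofs and Additional Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lm:conf}}

(a) We have $f\le CN$ on $B_1$, so $\int_Be^{-f}\ge e^{-CN}$. Also,
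\[
\int_Be^{-f}\le\int_Be^{-f+\|c\|_1/2}\le\int_Be^{u^\top x}\le(8R)^de^{4RN}.
\]
These bounds and Jensen's inequality give all three claims.

(b) Let $\tilde\pi\propto e^{-f}$ on all of $\reals^d$. For an integer $s\ge3R$, the shell $B_{s+1}\setminus B_s$ has volume at most $(2s+2)^d$, and on it $f\ge e^{s-2R}-N(s+1)$. Summing over shells gives
\[
\E_{\tilde\pi}\bigl[e^{2\|x\|_\infty};\ x\notin B_{3R}\bigr]\le e^{-R}.
\]
Hence $\E_{\tilde\pi}x_i^2\le10R^2$ and $p_e(\tilde\pi)\le p_e+\eta$. Integration by parts gives $v_i=\E_{\tilde\pi}[x_i\,v^\top\nabla f]$ and $\E_{\tilde\pi}(v^\top\nabla f)^2=\|v\|^2_{J(\tilde\pi)}$. By the Cauchy-Schwarz inequality,
\[
\|v\|_\infty^2\le10R^2\bigl(\|v\|_J^2+\eta\|v\|_\infty^2\bigr).
\]
Thus $\|v\|_\infty^2\le11R^2\|v\|_J^2$ for all $v$, which implies (b).

(c) We have $\pi\propto\psi_0\pi_0$ with $\psi_0=1_Be^{f_0-f}$. This function takes values in $[0,1]$ and is at least $1-\eta$ on $B_R$. Apply \eqref{eq:tv} and (B3). \qed

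\subsection{Proof of Lemma~\ref{lm:convex}}

Write $\nu=e^{-F}$ on $B$, so that $\nabla^2F=H+G\succeq H$.

(a) The gradient of $\phi(c(x))$ is $\sum_ec_e(\partial_e\phi)b_e$. For every $v$,
\[
\Bigl(\sum_ec_e(\partial_e\phi)b_e^\top v\Bigr)^2\le\|v\|_H^2\sum_ec_e(\partial_e\phi)^2.
\]
Now apply (B1).

(b) First let $h$ be positive and $C^1$. Let $T$ be the Knothe map from $\nu$ to $\mu$, let $S=T^{-1}$, and put $x=T(x')$. Both maps are $C^1$ and have triangular Jacobians with positive diagonal entries. Their $i$th components equal $x_i$ on the faces $x_i=\pm4R$, so the integrations by parts below have no boundary terms. Change of variables and $\log s\le s-1$ give
\begin{align*}
\KL(\mu\|\nu)&=\E\Bigl[F(x)-F(x')-\sum_i\log\partial_iT_i(x')\Bigr]
\ge\E\Bigl[F(x)-F(x')-\sum_i(\partial_iT_i(x')-1)\Bigr]\\
&=\E\bigl[F(x)-F(x')-\nabla F(x')^\top(x-x')\bigr].
\end{align*}
With $c=c(x)$ and $c'=c(x')$, the last integrand is $\sum_e(c_e-c'_e-c'_e\log(c_e/c'_e))+\frac12\|x-x'\|_G^2$. Each term of the sum is at least $(\sqrt{c_e}-\sqrt{c'_e})^2$, because $\log s\le2(\sqrt s-1)$. This proves the first inequality. Similarly, by convexity of $F$,
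\begin{align*}
\KL(\mu\|\nu)&=\E\Bigl[F(x)-F(x')+\sum_i\log\partial_iS_i(x)\Bigr]\\
&\le\E\Bigl[\nabla F(x)^\top(x-x')+\sum_i(\partial_iS_i(x)-1)\Bigr]=\E[\nabla\log h(x)^\top(x-x')].
\end{align*}
For bounded $h$, approximate $h$ almost everywhere by uniformly bounded positive smooth densities, and take a weak limit of the couplings on the compact set $B\times B$. A product of copies of $\nu$ has the same form on a box of higher dimension, so the same proofs apply. \qed

Part (b) will be used through the inequalities
\begin{equation}\label{eq:two}
c_e\le2c'_e+2(\sqrt{c_e}-\sqrt{c'_e})^2,\qquad c'_e\le2c_e+2(\sqrt{c_e}-\sqrt{c'_e})^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lm:conc}}

We use the symmetrization argument of Huang and Tropp (2021). Let $U_e=M^{-1/2}b_eb_e^\top M^{-1/2}$, so that $U_e^2\preceq64R^{-3}U_e$. Let $X=\sum_{l,e}(c_e(x^l)-p_e(\nu))U_e$, let $X'$ be an independent copy, and put $V=X-X'$. Since $M\succeq kJ(\nu)$, we have $\sum_{l,e}c_e(x^l)U_e\preceq I+X$.

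Let $q=20R+1$. In an eigenbasis of $V$, with eigenvalues $\sigma_i$, the derivative of $V^q$ in a symmetric direction $U$ has entries
\[
qU_{ij}\int_0^1(s\sigma_i+(1-s)\sigma_j)^{q-1}ds.
\]
By convexity, the square of this entry is at most $q^2U_{ij}^2(\sigma_i^{2q-2}+\sigma_j^{2q-2})/2$. So the squared Frobenius norm of the derivative is at most $q^2\tr(V^{2q-2}U^2)$.

Since $q$ is odd, $\E V^q=0$. Applying Lemma~\ref{lm:convex}(a) to each entry of $V^q$ gives
\[
\E\tr V^{2q}\le64R^{-3}q^2\,\E\tr\bigl(V^{2q-2}(2I+X+X')\bigr).
\]
Let $s=(d^{-1}\E\tr V^{2q})^{1/(2q)}$. By Jensen's inequality, the same norm of $X$ is at most $s$. H\"older's inequality now gives $s^2\le128R^{-3}q^2(1+s)$, so $s\le1/(2e)$. By Markov's inequality, $\Pr[\|X\|>1/2]\le d(2s)^{2q}\le e^{-20R}$. \qed

\subsection{Proof of Theorem~\ref{thm:rcr}}

\paragraph{Proof of \eqref{eq:rcr}} Let $\Sigma=\Cov(\nu)$, $x\sim\nu$ and $y=x+(R\Sigma)^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector. We first show that observing $y$ removes at most half of the variance. For a linear function $\phi$, put $\phi_1(y)=\E[\phi\mid y]$ and $\phi_2(x)=\E[\phi_1\mid x]$. Then
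\[
R\|\nabla\phi_2\|_\Sigma^2=\|\E[\phi_1\xi\mid x]\|_2^2\le\Var(\phi_1\mid x).
\]
By (B2), $\Var\,\phi_2\le\E\Var(\phi_1\mid x)=\Var\,\phi_1-\Var\,\phi_2$. Hence
\[
\Var\,\phi_1=\Cov(\phi,\phi_2)\le(\Var\,\phi\cdot\Var\,\phi_1/2)^{1/2},
\]
so $\Var\,\phi_1\le\Var\,\phi/2$. Applying (B1) to the conditional law of $x$ gives
\begin{equation}\label{eq:half}
\Sigma\preceq2\E\,\Cov(x\mid y)\preceq2\E\bigl(H(x)+\Sigma^{-1}/R\bigr)^{-1}.
\end{equation}

Let $M=J(\nu)+R^5\Sigma^{-1}$. By \eqref{eq:crude}, $b_e^\top M^{-1}b_e\le R^{-5}\Var(b_e^\top x)\le64R^{-3}$. Lemma~\ref{lm:conc} with $k=1$ shows that $H(x)+R^5\Sigma^{-1}\succeq J(\nu)/2$ with probability at least $1-e^{-20R}$. On this event, the inverse in \eqref{eq:half} is at most $2R^6J(\nu)^{-1}$. It is always at most $R\Sigma$. Thus $\Sigma\preceq4R^6J(\nu)^{-1}+2Re^{-20R}\Sigma$, which gives \eqref{eq:rcr}.

\paragraph{Proof of \eqref{eq:mean}} We may assume that $\KL(\mu\|\nu)<\infty$, so that $\bar x(\mu)$ is interior to $B$. Let $\delta=\bar x(\mu)-\bar x(\nu)$. For $0\le s\le1$, let $\nu_s\in\mathcal F$ be the linear exponential tilt of $\nu$ with mean $\bar x(\nu)+s\delta$, and let $\Gamma(s)=\KL(\nu_s\|\nu)$. By the standard duality for exponential families,
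\[
\Gamma(0)=\Gamma'(0)=0,\qquad\Gamma''(s)=\delta^\top\Cov(\nu_s)^{-1}\delta,\qquad\Gamma(s)\le\Gamma(1)\le\KL(\mu\|\nu).
\]
By Lemma~\ref{lm:convex}(b) and \eqref{eq:two}, $p(\nu)\le2p(\nu_s)+2a$ for some $a\ge0$ with $\|a\|_1\le\Gamma(1)$. Using \eqref{eq:crude} and \eqref{eq:rcr} for $\nu_s$,
\[
\|\delta\|_{J(\nu)}^2\le2\|\delta\|^2_{J(\nu_s)}+512R^2\Gamma(1)\le10R^6\Gamma''(s)+512R^2\Gamma(1).
\]
Multiply by $2(1-s)$ and integrate over $[0,1]$. This gives $\|\delta\|^2_{J(\nu)}\le(20R^6+512R^2)\Gamma(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:dir}}

We use stochastic localization driven by the current mean Hessian. Let $x\sim\mu$ and let $\mathsf W$ be an independent Brownian motion. Starting from $\vartheta_0=0$ and $G_0=0$, define
\[
d\vartheta_t=J_tx\,dt+J_t^{1/2}d\mathsf W_t,\qquad dG_t=J_t\,dt,\qquad J_t=J(\pi_t),\qquad\pi_t\propto e^{\vartheta_t^\top x-\frac12\|x\|^2_{G_t}}\pi.
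\]
Since $B$ is compact, $J_t$ is a bounded, Lipschitz and uniformly positive definite function of $(\vartheta_t,G_t)$. So the system has a unique strong solution. By Girsanov's theorem, the law of $x$ given the path of $\vartheta$ up to time $t$ is $\mu_t=h\pi_t/\E_{\pi_t}h$. Moreover, $d\vartheta_t=J_t\bar x(\mu_t)dt+J_t^{1/2}d\mathsf B_t$ for a Brownian motion $\mathsf B$ in the filtration of $\vartheta$.

Put $\delta_t=\bar x(\mu_t)-\bar x(\pi_t)$. For a positive continuous function $\phi$ on $B$, let $v_t^\phi=\Cov_{\pi_t}(x,\phi)/\E_{\pi_t}\phi$. This is the change in the mean when $\pi_t$ is reweighted by $\phi$. It\^o's formula gives
\begin{equation}\label{eq:ito}
d\log\E_{\pi_t}\phi=(v^\phi_t)^\top J_t^{1/2}d\mathsf B_t+(v_t^\phi)^\top J_t\delta_t\,dt-\tfrac12\|v_t^\phi\|^2_{J_t}dt.
\end{equation}
We run the process until time $T=R^{-9}$.

\paragraph{Half of the entropy remains} We have $v_t^h=\delta_t$ and $\KL(\mu_t\|\pi_t)=\E_{\mu_t}\log h-\log\E_{\pi_t}h$. By \eqref{eq:ito},
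\[
\E\,\KL(\mu_t\|\pi_t)=D-\frac12\E\int_0^t\|\delta_s\|_{J_s}^2ds\le D.
\]
Then \eqref{eq:mean} gives $\E\|\delta_t\|^2_{J_t}\le21R^6D$. Therefore
\begin{equation}\label{eq:ent}
\E\int_0^T\|\delta_t\|^2_{J_t}dt\le D,\qquad D/2\le\E\,\KL(\mu_T\|\pi_T)\le D.
\end{equation}

\paragraph{Few edges lose weight} Call an edge \emph{bad} if $p_e(\pi_t)$ reaches $p_e/2$ by time $T$. Write $v_t^e$ for $v_t^{c_e}$. By \eqref{eq:crude}, reweighting $\pi_t$ by $c_e$ gives a law at relative entropy at most $16R$ from $\pi_t$. So $\|v_t^e\|^2_{J_t}\le336R^7$ by \eqref{eq:mean}. In \eqref{eq:ito} with $\phi=c_e$, the martingale term thus has quadratic variation at most $336R^{-2}$ on $[0,T]$, and the last term contributes at most $1/8$ in absolute value. By the exponential martingale inequality, all these martingales stay within $1/8$ of zero outside an event of negligible probability.

Suppose that they do. For a bad edge, the integral of $|(v_t^e)^\top J_t\delta_t|$ up to its hitting time is then at least $\log2-1/4\ge1/4$. Before that time, $p_e\le2p_e(\pi_t)$. The Cauchy-Schwarz inequality gives
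\begin{equation}\label{eq:onebad}
p_e\le32T\int_0^Tp_e(\pi_t)\bigl((v_t^e)^\top J_t\delta_t\bigr)^2dt.
\end{equation}
To sum these bounds, fix $t$ and put $s_e=(v_t^e)^\top J_t\delta_t$. By Lemma~\ref{lm:convex}(a),
\[
\sum_ep_e(\pi_t)s_e^2=\Cov_{\pi_t}\Bigl(\sum_es_ec_e,\ x^\top J_t\delta_t\Bigr)\le\Bigl(\sum_ep_e(\pi_t)s_e^2\Bigr)^{1/2}\Var_{\pi_t}(x^\top J_t\delta_t)^{1/2}.
\]
So this sum is at most $\Var_{\pi_t}(x^\top J_t\delta_t)$, which is at most $5R^6\|\delta_t\|_{J_t}^2$ by \eqref{eq:rcr}. Together with \eqref{eq:ent}, \eqref{eq:onebad} and $\|p\|_1\le CNR$, this yields
\begin{equation}\label{eq:bad}
\E\sum_{e\text{ bad}}p_e\le160R^{-3}D+\eta.
\end{equation}

\paragraph{The displacement} Given the path up to time $T$, couple $x\sim\mu_T$ with $x'\sim\pi_T$ by Lemma~\ref{lm:convex}(b), and set $\Delta=x-x'$. Then $\|\Delta\|_\infty\le8R$. By \eqref{eq:ent}, $\E[\nabla\log h(x)^\top\Delta]\ge D/2$ and $\E\|\Delta\|^2_{G_T}\le2D$. Finally, $G_T\succeq\frac T2\sum_{e\text{ not bad}}p_eb_eb_e^\top$, so
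\[
\|\Delta\|_J^2\le2R^9\|\Delta\|_{G_T}^2+256R^2\sum_{e\text{ bad}}p_e.
\]
Taking expectations and using \eqref{eq:bad} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:cond}}

Given $x$ and $y$, the set $P_e$ is a Poisson process. Its intensity at $\zeta$ is the density of $\mathcal N(b_e^\top x,R^{-2})$ multiplied by $(\bar c_e-t_e\exp(\zeta-\frac1{2R^2}))_+$, and the second factor does not depend on $x$. Let $\xi$ be standard normal and $U=\exp(\xi/R-\frac1{2R^2})$, so that $\E U=1$. The total intensity is
\[
\E(\bar c_e-c_e(x)U)_+=\bar c_e-c_e(x)+\varepsilon_e(x),\qquad\varepsilon_e(x)=\E(c_e(x)U-\bar c_e)_+\ge0.
\]
As a function of $x$, the likelihood of $P_e$ is therefore proportional to
\[
\exp\Bigl(c_e(x)-\varepsilon_e(x)-\frac{R^2}2\sum_{\zeta\in P_e}(\zeta-b_e^\top x)^2\Bigr).
\]
Multiply these likelihoods by $1_B(x)e^{-f(x)}e^{-\|x-y\|_A^2/2}$. The terms $c_e(x)$ cancel, and what remains is proportional to $\psi(x)e^{-Q(x-y)}$ with $\psi=1_B\exp(-\sum_e\varepsilon_e)$. Given $y$ and the points, the law of $\tilde z$ does not depend on $x$. The likelihood of $r$ is proportional to $\exp(r^\top(x-y)-\frac12\|x-y\|^2_\Lambda)$. This proves both formulas.

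If $x\in y+B_1$, then $x\in B$ and $\bar c_e\ge\exp(1)\,c_e(x)$. Hence
\[
\varepsilon_e(x)\le c_e(x)\,\E[U;\log U>1]=c_e(x)\Pr\Bigl[\frac\xi R+\frac1{2R^2}>1\Bigr]\le c_e(x)e^{-R^2/4}.
\]
By \eqref{eq:crude}, $\psi(x)\ge1-\eta$. \qed

\subsection{Proof of Lemma~\ref{lm:exc}}

Write $D=D_t$. The initial law has a bounded density with respect to $\Pi$, and a $\Pi$-invariant kernel preserves this bound. We treat the three parts of $\mathcal I$ in turn.

\paragraph{The Hessians} By Lemma~\ref{lm:convex}(b), couple the particles with $(x'^0,\dots,x'^k)\sim\Pi$ so that the weights $a_e=\sum_l(\sqrt{c_e(x^l)}-\sqrt{c_e(x'^l)})^2$ satisfy $\E\|a\|_1\le D$. By Lemma~\ref{lm:conf}(b), Lemma~\ref{lm:conc} applies with $M=kJ$. So, with probability at least $1-(k+1)e^{-20R}$, every sum of $k$ of the matrices $H(x'^l)$ lies between $kJ/2$ and $3kJ/2$. On this event, \eqref{eq:two} gives
\begin{equation}\label{eq:sand}
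\sum_{l=0}^kH(x^l)\preceq6kJ+2L(a),\qquad A_0+L(a)\succeq\frac k4J.
\end{equation}
Off this event, redefine $a=kp+\sum_lc(x^l)$. Then \eqref{eq:sand} always holds, and $\E\|a\|_1\le D+\eta$ by \eqref{eq:crude}.

\paragraph{The matrix $W$} Consider one round of Step 1, and put $M=A_0+W$ and $M'=M+L(a)$. If $W_{ii}$ is doubled, then $1/W_{ii}\ge(M^{-1})_{ii}>R^{-2}/4$. So $W_{ii}\le8R^2$ throughout, and there are at most $2R$ rounds.

By \eqref{eq:sand} and Lemma~\ref{lm:conf}(b), $(M'^{-1})_{ii}\le44R^{-3}\le R^{-2}/8$ and $b_e^\top M'^{-1}b_e\le176R^{-3}$. Since $M^{-1}\succeq M'^{-1}$ and $M\succeq W$,
\[
\frac1{8R^2}\sum_{i\text{ doubled}}W_{ii}\le\tr\bigl(W(M^{-1}-M'^{-1})\bigr)\le\tr\bigl(M(M^{-1}-M'^{-1})\bigr)=\tr\bigl(L(a)M'^{-1}\bigr)\le\frac{176\|a\|_1}{R^3}.
\]
Summing over rounds gives $\tr W\le de^{-R}+C\|a\|_1$. Hence $\E\tr W\le CD+\eta$.

\paragraph{The matrix $\Lambda$} We show that a large $\Lambda$ makes the event $\Omega$ unlikely under $\pi(\cdot\mid Y_1)$, although $\Omega$ almost always occurs. Suppose that both tests pass, and let $\Gamma=\min_{B_{1/16}}Q-Q(\tilde z)$. Since $\partial_i\Phi(\tilde z)=\varphi'(\tilde z_i)-\lambda_i$ and $|\varphi'|\le R^2\varphi$,
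\[
\|\lambda\|_1\le R^2\sum_i\varphi(\tilde z_i)+e^{-R}.
\]
For $z\in B_{1/16}$, convexity gives $\Phi(\tilde z)\le\Phi(z)+e^{-R}\le Q(z)+\eta$. So $\sum_i\varphi(\tilde z_i)\le\Gamma+\eta$, and $\tr\Lambda\le8R^2\Gamma+\eta$.

Let $\gamma_1\propto e^{-Q}$ on $\reals^d$. The Gaussian tail bound for a separating half-space gives
\[
\gamma_1(B_{1/16})\le\exp\bigl(\min Q-\min\nolimits_{B_{1/16}}Q\bigr).
\]
Translating by $\tilde z$, and using the symmetry of $B_{1/16}$ and \eqref{eq:tail}, gives
\[
\gamma_1(\tilde z+B_{1/16})\ge(1-\eta)\exp\bigl(\min Q-Q(\tilde z)\bigr).
\]
As $\tilde z+B_{1/16}\subset B_1$, Lemma~\ref{lm:cond} implies $\pi(\Omega\mid Y_1)\le(1+\eta)e^{-\Gamma}$. Therefore
\begin{equation}\label{eq:lam}
\tr\Lambda\le8R^2\log\frac1{\pi(\Omega\mid Y_1)}+\eta.
\end{equation}
This also holds when a test fails, since then $\Lambda=0$.

Condition on the other particles and on $A$, and let $\mu$ be the conditional law of $x$. By the chain rule, $\E\,\KL(\mu\|\pi)\le D$, and $\KL(\mu(\cdot\mid Y_1)\|\pi(\cdot\mid Y_1))$ has conditional expectation at most $\KL(\mu\|\pi)$. Let $h_2$ be the binary entropy function. Data processing gives
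\[
\mu(\Omega\mid Y_1)\log\frac1{\pi(\Omega\mid Y_1)}\le\KL\bigl(\mu(\cdot\mid Y_1)\,\|\,\pi(\cdot\mid Y_1)\bigr)+h_2\bigl(\mu(\Omega\mid Y_1)\bigr).
\]
By concavity and \eqref{eq:tail}, the last term has negligible expectation. So \eqref{eq:lam} yields $\E[1_\Omega\tr\Lambda]\le8R^2D+\eta$. The second test ensures that $\tr\Lambda\le CNR^9$ always. Hence $\E\tr\Lambda\le8R^2D+\eta$.

\paragraph{Conclusion} On $\Omega$ we have $\bar c\le\exp(4)\,c(x)$, so
\[
\mathcal I\preceq CR^2\sum_lH(x^l)+W+\Lambda+2R^21_{\Omega^c}L(\bar c).
\]
By \eqref{eq:sand} and $k=R^5$,
\[
\exc(\mathcal I)\le CR^2\|a\|_1+\tr W+\tr\Lambda+2R^21_{\Omega^c}\|\bar c\|_1.
\]
The last term has negligible expectation by the first test, \eqref{eq:crude} and \eqref{eq:tail}. The other terms have total expectation at most $CR^2D+\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:contr}}

Fix $j$, and condition on the other particles and on $A$. Let $\mu$ and $\mu'$ be the conditional laws of $x^j$ before and after the update. Let $K_x$ be the law of $Y$ given $x$, and let $s_x(Y)$ be the gradient in $x$ of its log-likelihood.

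\paragraph{A bound on the score} We claim that if $\max_e|b_e^\top v|\le1/R$, then
\begin{equation}\label{eq:score}
\E_{K_x}\exp\bigl(v^\top s_x-\tfrac12\|v\|^2_{\mathcal I}\bigr)\le1.
\end{equation}
The quantity $v^\top s_x$ is a sum of three terms, one for each measurement. Given the earlier measurements, the terms from Steps 2 and 4 are centered Gaussian with variances $\|v\|_A^2$ and $\|v\|_\Lambda^2$. Given $y$, the term from Step 3 is a sum of independent compensated Poisson sums, one for each edge, of the function $\sigma_e(\zeta)=R^2(b_e^\top v)(\zeta-b_e^\top x)$. The intensity of $P_e$ is at most $\bar c_e$ times the density of $\mathcal N(b_e^\top x,R^{-2})$, and $e^\sigma-1-\sigma\ge0$. So the logarithm of the exponential moment of this term is at most
\[
\sum_e\bar c_e\,\E\bigl[e^{\sigma_e}-1-\sigma_e\bigr]=\sum_e\bar c_e\bigl(e^{R^2(b_e^\top v)^2/2}-1\bigr)\le R^2\|v\|^2_{L(\bar c)}.
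\]
Now $\Lambda$ is determined before $r$ is drawn, and $\bar c$ before the points are drawn. Integrating out the measurements in reverse order proves \eqref{eq:score}.

\paragraph{One particle} Let $\chi(Y)=\E_\pi[(d\mu/d\pi)(x)\mid Y]$. This bounded function is the likelihood ratio of $Y$ under $x\sim\mu$ against $x\sim\pi$. The new particle $x^+$ and $Y$ have joint law $\chi(Y)\pi(dx^+)K_{x^+}(dY)$. Hence $\mu'=h\pi$ with $h(x)=\E_{K_x}\chi$, and the law of $Y$ given $x^+=x$ is $K'_x=\chi K_x/h(x)$.

The laws $K_x$ are mutually absolutely continuous, and $\bar c$ and $\Lambda$ are bounded by deterministic constants. We may therefore differentiate under the integral. It follows that $h$ is positive and $C^1$ on $B$, with $\nabla\log h(x)=\E_{K'_x}s_x$.

The joint law of $(x^+,Y)$ has the same relative entropy with respect to $\pi(dx)K_x(dY)$ as its $Y$-marginal, which is at most $\KL(\mu\|\pi)$. By the chain rule,
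\[
\KL(\mu\|\pi)\ge\KL(\mu'\|\pi)+\E_{x\sim\mu'}\KL(K'_x\|K_x).
\]
By the variational formula for relative entropy and \eqref{eq:score},
\[
\KL(K'_x\|K_x)\ge v^\top\nabla\log h(x)-\tfrac12\E_{K'_x}\|v\|^2_{\mathcal I}.
\]
Take $v=\tau\Delta$, where $\tau=R^{-23}$ and $(x,\Delta)$ is given by Theorem~\ref{thm:dir} for $\mu'$. This $v$ is admissible in \eqref{eq:score}. Since $|b_e^\top\Delta|\le16R$,
\[
\|\Delta\|^2_{\mathcal I}\le R^8\|\Delta\|_J^2+256R^2\exc(\mathcal I).
\]
Now average over the conditioning, and write $F_j=\E\,\KL(\mu\|\pi)$ and $F'_j=\E\,\KL(\mu'\|\pi)$. We have $F'_j\le F_j\le D_t$. Theorem~\ref{thm:dir} and Lemma~\ref{lm:exc} give
\[
F_j\ge(1+\tau/2)F'_j-\frac{\tau^2}2\bigl(5R^{17}+256R^5\bigr)D_t-\eta,
\]
and hence $F_j-F'_j\ge\frac\tau4F_j-3\tau^2R^{17}D_t-\eta$.

\paragraph{All particles} By the chain rule and convexity of relative entropy, $D_{t+1}\le D_t-\frac1{k+1}\sum_j(F_j-F'_j)$. Since $\Pi$ is a product measure, tensorization of entropy gives $\sum_jF_j\ge D_t$. Therefore
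\[
D_{t+1}\le\Bigl(1-\frac\tau{4(k+1)}+3\tau^2R^{17}\Bigr)D_t+\eta\le\Bigl(1-\frac{R^{-28}}8+3R^{-29}\Bigr)D_t+\eta,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:impl}}

By Lemma~\ref{lm:conf}(a), $D_0\le CNR^6$. By Theorem~\ref{thm:contr}, $D_t\le e^{-R}D_0+R^{29}\eta$ for $t=R^{30}$, and this is negligible. By Pinsker's inequality, it suffices to couple each implemented update with the exact update so that, under the law of the exact chain, they differ with negligible probability. The total error is then at most $\sqrt\eta+R^{30}\eta\le e^{-R/4}$.

\paragraph{The tests pass} At all times, the exact chain has density at most $e^{CNR^6}$ with respect to $\Pi$. By the exponential moment bound in Lemma~\ref{lm:conf}(a), outside an event of negligible probability,
\[
\sum_l\|c(x^l)\|_1\le CNR^6
\]
for a larger $C$. The added edges then force $x\in B_{3R}$, so the first test passes on $\Omega$. Outside a further event of negligible probability, Step 3 draws at most $CNR^6$ points, each within $1$ of the corresponding $b_e^\top y$. Since $W_{ii}\le8R^2$, we get $\tr G_1+\|g\|_1\le CNR^8$, so the second test passes. The implementation stops if Step 3 draws more than $NR^7$ points.

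\paragraph{The redraw is accurate} The matrix $G_2$ is positive definite with nonpositive off-diagonal entries, so $G_2^{-1}$ is entrywise nonnegative. Also $G_2\mathbf 1\ge\Lambda\mathbf 1$, so $G_2^{-1}\Lambda\mathbf 1\le\mathbf 1$. We have
\[
G_2^{-1}g=\tilde z+G_2^{-1}(\lambda-\Lambda\tilde z),\qquad|\lambda_i-\Lambda_{ii}\tilde z_i|\le\tfrac38\Lambda_{ii}.
\]
Hence $\|G_2^{-1}g\|_\infty\le5/8$. Likewise, $\|G_2^{-1}\Lambda(x-y)\|_\infty\le1/16$ on $\Omega$. A draw from $\gamma$ is the sum of $y$, these two vectors, and two centered Gaussian vectors with covariances $G_2^{-1}\Lambda G_2^{-1}$ and $G_2^{-1}$. Both covariances are at most $A^{-1}$. By \eqref{eq:tail}, the draw lies in $y+B_1$ except with negligible probability. By Lemma~\ref{lm:cond} and \eqref{eq:tv}, $\|\gamma-\pi(\cdot\mid Y)\|_{\mathrm{TV}}$ has negligible expectation on the event that the tests pass.

\paragraph{Gaussian draws and Step 1} Every precision matrix that must be inverted has the form $G=L(a)$. Take $Z$ from (B4) with $\delta=e^{-R}$, and independent standard normal variables $\xi_e$. For any vector $v$, the vector $Z(v+\sum_e\sqrt{a_e}\,\xi_eb_e)$ has law $\mathcal N(Zv,ZGZ)$. This law is within $C\delta(\sqrt d+\|v\|_{G^{-1}})$ of $\mathcal N(G^{-1}v,G^{-1})$ in total variation. In Steps 1 and 2 we take $v=0$. In Step 5, $G_2^{-1}\preceq dI$, and $\|g+r\|_2\le(NR)^C$ except with negligible probability. So these errors are negligible. The estimates in Step 1 are empirical variances of $O(R)$ draws from $\mathcal N(0,(A_0+W)^{-1})$. By the chi-square tail bound, they fail with negligible probability.

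\paragraph{Step 4} We have $\Phi(0)\le1$, whereas $\Phi(z)\ge e^{R^2/8}-NR^9>2$ when $\|z\|_\infty=1/4$. By convexity, $\{\Phi\le2\}\subset B_{1/4}$, and so $\Phi(0)-\min\Phi\le NR^9$. In the variable $R^2z$, the function $\Phi$ satisfies the assumptions of (B5) with diameter at most $R^2$. In time $NR^{O(1)}$ we obtain $\tilde z\in B_{1/4}$ with $\Phi(\tilde z)\le\min\Phi+e^{-R^2}$. On $B_{1/4}$ we have $e^{-R}I\preceq\nabla^2\Phi\preceq e^{R^2/4}I$. Therefore
\[
\|\nabla\Phi(\tilde z)\|_1\le\sqrt d\,e^{R^2/4}\bigl(2e^{R-R^2}\bigr)^{1/2}\le e^{-R}.
\]
The requirements on $\tilde z$ can be checked, so $O(R)$ attempts make the probability of failure negligible. All steps thus take time $NR^{O(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $j=0,1,2,\dots$, set $K=B_{2^j}$ and $R=R_j=\lceil C_12^j\log(N/\epsilon)\rceil$, with $C_1$ a large constant. Draw $R$ independent samples by Theorem~\ref{thm:impl}. If at least $90\%$ of them lie in $K$, return one further independent sample. Otherwise go to the next stage.

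Call a stage \emph{accurate} if the observed fraction is within $0.02$ of $\pi(K)$. By Hoeffding's inequality, stage $j$ is inaccurate with probability at most $2e^{-R_j/C}$. These probabilities sum to at most $\epsilon/2$.

Suppose that the algorithm stops at an accurate stage. Then $\pi(K)\ge0.88$. Recall that $\pi\propto\psi_0\pi_0$, with $1-\eta\le\psi_0\le1$ on $B_R$. Hence $\pi_0(B_R\setminus K)\le\pi_0(K)/6$. For $i\ge0$, let $S=B_{2^{i+1}R}\setminus B_{2^iR}$ and $s=2^{-i-2}$. Since $2^j\le R/8$, we have $(1-s)K+sS\subset B_R\setminus K$. By (B3), $\pi_0(S)\le6^{-1/s}\pi_0(K)$. Summing over $i$ shows that $\pi_0(K)\ge2/3$, that is, $\omega\le2^j$.

So the algorithm stops at a stage with $2^j<\omega$ with probability at most $\epsilon/2$. At every other stage, Lemma~\ref{lm:conf}(c) and Theorem~\ref{thm:impl} show that the returned sample has error at most $\epsilon/2$.

If $2^j\ge10\omega$, then $\pi(K)\ge(1-\eta)\pi_0(K)\ge0.95$ by (B3). The algorithm continues past such a stage with probability at most $2e^{-R_j/C}$. Since stage $j$ costs $NR_j^{O(1)}$, the expected running time is as claimed. \qed

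\subsection{Proof of Corollary~\ref{cor:bt}}

In the network \eqref{eq:aug}, $x_{n+o}=\log\sum_{j\in S_o}e^{w_j}-\log U_o$, where the $U_o$ are standard exponential variables independent of $w$. With probability at least $7/8$, all $|\log U_o|$ are at most $\log(10N)$. By (B3), $w\in B_{6\omega}$ with probability at least $7/8$. So the network has dynamic range at most $6\omega+2\log(10N)$. Apply Theorem~\ref{thm:main} and return the first $n$ coordinates. \qed

\subsection{Proof of Lemma~\ref{lm:range}}

(a) Under the prior, $\Pr[w_i<-s]\le e^{-s}$ and $\Pr[w_i>s]\le\alpha e^{-s}$ for $s\ge0$. The design contributes no factor depending on $w$ to the likelihood, so \eqref{eq:rho} gives the conditional law of $w$ given the data. The posterior probability of $w\notin B_s$ therefore has expectation at most $2n\alpha e^{-s}$. By Markov's inequality, it exceeds $1/3$ with probability at most $6n\alpha e^{-s}$.

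(b) Let $\sigma=\min\{1,\alpha/(2+2d_{\max})\}$ and $v_i=e^{-\sigma w_i}$. The posterior density is at most a constant times the prior density, and $\sigma<\alpha$. We may therefore integrate by parts to obtain
\[
\E\sum_i\partial_i\rho=0,\qquad\E\sum_iv_i(\partial_i\rho-\sigma)=0.
\]
The first identity says that $\E\sum_ie^{w_i}=n\alpha$. Let $q_{oj}=e^{w_j}/\sum_{l\in S_o}e^{w_l}$. Observation $o$ contributes $\sum_{j\in S_o}q_{oj}(v_{i_o}-v_j)$ to $\sum_iv_i\partial_i\rho$. The $j$th term is negative only if $s=w_{i_o}-w_j>0$. In that case it is at least $-e^{-s}\sigma sv_j\ge-\sigma v_j$. The second identity thus gives
\[
(\alpha-\sigma-\sigma d_{\max})\,\E\sum_iv_i\le\E\sum_ie^{(1-\sigma)w_i}\le n+n\alpha,
\]
so $\E\sum_iv_i\le4n$. By Markov's inequality, $\Pr[w\notin B_s]\le4ne^{-\sigma s}+n\alpha e^{-s}$. This is at most $1/3$ for $s=\sigma^{-1}\log(24n\alpha)$, and $\sigma^{-1}\le2(1+d_{\max}/\alpha)$. \qed

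\subsection{The Rao-Kupper model}

With a fixed tie parameter $\tau>1$, a win of $i$ over $j$ contributes the factor $e^{w_i}/(e^{w_i}+\tau e^{w_j})$ to the likelihood. A tie contributes a constant times the product of the two such factors. The construction \eqref{eq:aug} applies with some coefficients $t_e$ equal to $\tau$. The network has size $O(\tau N)$, and the bound on its dynamic range increases by $\log\tau$. Hence Corollary~\ref{cor:bt} also holds for this model when $\tau$ is constant.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Allen-Zhu Z, Li Y, Oliveira R, Wigderson A (2017) Much faster algorithms for matrix scaling. \emph{FOCS}.
\item Altschuler JM, Chewi S (2024) Faster high-accuracy log-concave sampling via algorithmic warm starts. \emph{J. ACM} 71(3).
\item Aoun R, Banna M, Youssef P (2020) Matrix Poincar\'e inequalities and concentration. \emph{Adv. Math.} 371.
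\item Ascolani F, Zanella G (2025) Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
\item Bobkov SG, Ledoux M (2000) From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10.
\item Borell C (1974) Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.
\item Brascamp HJ, Lieb EH (1976) On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22.
\item Caron F, Doucet A (2012) Efficient Bayesian inference for generalized Bradley-Terry models. \emph{J. Comput. Graph. Statist.} 21.
\item Chen Y, Chewi S, Salim A, Wibisono A (2022) Improved analysis for a proximal algorithm for sampling. \emph{COLT}.
\item Chen Y, Eldan R (2022) Localization schemes: A framework for proving mixing bounds for Markov chains. \emph{FOCS}.
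\item Cheng D, Cheng Y, Liu Y, Peng R, Teng SH (2015) Efficient sampling for Gaussian graphical models via spectral sparsification. \emph{COLT}.
\item Cohen MB, Madry A, Tsipras D, Vladu A (2017) Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}. arXiv:1704.02310.
\item Cordero-Erausquin D (2002) Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161.
\item Donner C, Opper M (2018) Efficient Bayesian inference of sigmoidal Gaussian Cox processes. \emph{J. Mach. Learn. Res.} 19.
\item Eldan R (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.
\item Fang S, Han R, Luo Y, Xu Y (2026) Recent advances in the Bradley-Terry model: Theory, algorithms, and applications. arXiv:2601.14727.
\item Han R, Lu D, Xu Y (2026) Convergence analysis of a family of Zermelo-type iterations for the Bradley-Terry model. arXiv:2607.22221.
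\item Huang D, Tropp JA (2021) From Poincar\'e inequalities to nonlinear matrix concentration. \emph{Bernoulli} 27.
\item Hunter DR (2004) MM algorithms for generalized Bradley-Terry models. \emph{Ann. Statist.} 32.
\item Klartag B (2023) Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}. arXiv:2303.14938.
\item Kyng R, Sachdeva S (2016) Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. \emph{FOCS}. arXiv:1605.02353.
\item Lee YT, Shen R, Tian K (2021) Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}.
\item Leimkuhler B, Matthews C, Weare J (2018) Ensemble preconditioning for Markov chain Monte Carlo simulation. \emph{Stat. Comput.} 28.
\item OpenAI (2026a) Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
\item OpenAI (2026b) A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math.
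\item Otto F, Villani C (2000) Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.
\item Qu Z, Galichon A, Gao W, Ugander J (2023) On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.
\item Vojnovic M, Yun SY, Zhou K (2019) Accelerated MM algorithms for ranking scores inference from comparison data. arXiv:1901.00150.
\item Zhang R, De Sa C (2019) Poisson-minibatching for Gibbs sampling with convergence rate guarantees. \emph{NeurIPS}.
\end{list}}

\end{document}
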